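# Online RLHF with General Preferences Is No Harder than Learning from Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many comparisons are needed to learn the Nash policy of the KL-regularized preference game when the preference function lies in an arbitrary finite class $\mathcal P$. Equilibrium learning is widely regarded as harder than reward maximization. We show that, with noisy online feedback, it is harder only by a union bound. Take any learner that maximizes the regularized win rate against a fixed opponent with failure probability $\delta/|\mathcal P|$. It yields a Nash learner with failure probability $\delta$ and the same number of labels, up to a noise constant, iterated logarithms, and an additive term that involves no exploration coefficient. A second reduction preserves $\sqrt T$ regret for both displayed responses. We also determine the minimax label complexity of every class at high confidence, up to the same multiplicative factors. As applications, we replace the eluder coefficient in the best known regret bound by a coefficient of one prompt and one opposing response, and we obtain the minimax rate $d\sqrt{rT}$ for unregularized low-rank bilinear preferences.

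## 1 Introduction

*Reinforcement Learning from Human Feedback* (RLHF) adapts a language model using comparisons between its responses [4]. A policy $\pi$ maps a prompt $x\sim d_0$ to a distribution over responses, and training starts from a reference policy $\pi_0$. We use the feedback model of Ye et al. [27].

**Definition 1 (General Preference Oracle).** A preference function is a map $P:\mathcal X\times\mathcal A\times\mathcal A\to[0,1]$ with $P(x,a,b)+P(x,b,a)=1$. A query $(x,a,b)$ returns an independent label $y\sim\mathrm{Ber}(P^*(x,a,b))$, where $P^*$ is an unknown preference function.

General preferences can be cyclic, so there may be no reward to maximize. The target is instead the Nash policy of a game between two language models [19, 27]. What does this generality cost?

Offline, the cost is real: coverage that suffices for a reward can fail for a game [5, 15]. Online, Nash learning is also considered substantially harder [20], because the learner must be safe against opponents it has never met. The known reductions need an adversarial or multi-agent learner [23, 24]. The direct algorithms maximize uncertainty and pay for an eluder coefficient of response *pairs* [20, 27].

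We show that an ordinary stochastic reward learner is enough. Table 1 lists the resulting rates.

**Table 1.** Here $\ell=\log(|\mathcal P|/\delta)$, $\eta^{-1}$ is the KL coefficient, and other logarithms and noise constants are omitted. The symbol $d_{\rm elu}$ is each paper's own eluder coefficient, $C_{\min}\le1/d$ is a feature-coverage constant, and $\mathsf C$ and $\theta$ are defined below.

| Quantity | Earlier bound | This paper |
|---|---|---|
| Labels, arbitrary class | $d_{\rm elu}^2\ell/\epsilon^2$ [27] | $\mathsf C(\epsilon)\ell$, tight for each class at high confidence |
| Main-agent regret | $\eta\, d_{\rm elu}\ell$ [20] | $\min\{\eta\theta\ell,\sqrt{\theta T\ell}\}$ |
| Regret, rank-$2r$ bilinear model | $\min\{\eta d^4/C_{\min},\,d^2\sqrt{T/C_{\min}}\}$ [18] | $\min\{\eta d^2r,\,d\sqrt{rT}\}$ |

Our contributions are as follows.

- **A reduction to reward learning.** Label guarantees and $\sqrt T$ regret guarantees against a fixed opponent transfer to Nash learning, with no structural assumption on the class (Theorems 2 and 4). The label reduction extends to multi-turn and multi-player problems (Theorem 7).
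- **The optimal coefficient for each class.** We identify the smallest $X$ for which a guarantee of $X\log(|\mathcal P|/\delta)$ labels is possible, up to a noise constant and iterated logarithms (Theorem 1). The algorithm uses $O(\ell)$ batches. Neither this batch count nor the union bound can be substantially improved in general (Theorem 3).
- **Sharper explicit rates.** We improve the regret bounds for general and bilinear preferences, without coverage assumptions (Theorems 5 and 6).

## 2 Problem Formulation

The sets $\mathcal X$ and $\mathcal A$ are finite but arbitrarily large, $\pi_0$ has full support, and $\eta\in[1,\infty]$. As in the algorithms of [27], the prompt distribution $d_0$ is known. Write $P(x,\pi,\nu)$ for the average of $P(x,a,b)$ over $a\sim\pi(\cdot|x)$ and $b\sim\nu(\cdot|x)$. KL divergences between policies are averaged over $d_0$. The centered objective is

$$
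g_P(\pi,\nu)=\mathbb E_{x\sim d_0}P(x,\pi,\nu)-\tfrac12-\eta^{-1}D_{\rm KL}(\pi\|\pi_0)+\eta^{-1}D_{\rm KL}(\nu\|\pi_0).
$$

**Nash Equilibrium and Best Response.** Let $\mathrm{Gap}_P(\nu)=\max_\pi g_P(\pi,\nu)$, a convex function of $\nu$. A policy $\pi$ is an *$\epsilon$-best response* to $\nu$ if $g_P(\pi,\nu)\ge \mathrm{Gap}_P(\nu)-\epsilon$. Every preference function has a Nash policy $\pi_P$ with zero gap [6, 19]. For finite $\eta$ it satisfies $\pi_P(a|x)\propto\pi_0(a|x)e^{\eta P(x,a,\pi_P)}$, and hence

$$
g_P(\pi,\pi_P)=-\eta^{-1}D_{\rm KL}(\pi\|\pi_P).\tag{1}
$$

**Function Approximation.** The first assumption below holds throughout. The second is used only where stated.

**Assumption 1.** The class $\mathcal P$ is finite, $|\mathcal P|\ge2$, and $P^*\in\mathcal P$.

**Assumption 2 (Noisy Labels).** For some $B\ge1$, every $P\in\mathcal P$ satisfies $P\ge e^{-B}$.

Assumption 2 can be enforced by flipping each label with probability $1/4$. This gives the class $\{1/4+P/2\}$, with $B=\log4$. At parameter $2\eta$, its gaps are half the original gaps.

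**Learning Objective.** A *design* $q$ assigns a distribution over response pairs to each prompt. The design $p\otimes\nu$ draws the two responses independently from $p$ and $\nu$. At each step the learner chooses a design and observes a fresh prompt, a pair and a label. A *batch* is a group of steps whose designs are fixed in advance.

Let $N(\epsilon,\delta)$ be the smallest label budget with which some learner outputs a policy of gap at most $\epsilon$, with probability at least $1-\delta$, for every $P^*\in\mathcal P$.

**Notations.** We take $\epsilon\le1$ and $\delta\le1/16$, and set

$$
\ell=\log(|\mathcal P|/\delta),\qquad n_\epsilon=\min\{\eta/\epsilon,\,1/\epsilon^2\}.
$$

The squared Hellinger distance between Bernoulli laws is $h^2(u,v)=1-\sqrt{uv}-\sqrt{(1-u)(1-v)}$. It satisfies $(u-v)^2\le2h^2(u,v)$. Define

$$
H_q^2(P,P')=\mathbb E_{x\sim d_0,\,(a,b)\sim q(\cdot|x)}\,h^2\big(P(x,a,b),P'(x,a,b)\big).
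$$

Then $H_q$ is a pseudometric and $H_q^2$ is linear in $q$.

## 3 Optimal Iterative RLHF for Every Preference Class

### 3.1 Setup

Suppose that our current estimate is $\bar P$. We need a candidate policy, together with a design that will contradict $\bar P$ if the candidate is bad. Other errors of $\bar P$ need not be detected.

**Definition 2 (Certificate Coefficient).** Let $\bar P$ be any preference function, possibly outside $\mathcal P$. A pair $(\pi,q)$ is an *$(\epsilon,m)$-certificate at $\bar P$* if, for all $P\in\mathcal P$,

$$
\mathrm{Gap}_P(\pi)>\epsilon\quad\Longrightarrow\quad H_q^2(\bar P,P)\ge1/m .
$$

The coefficient $\mathsf C(\epsilon)$ is the infimum of the $m>0$ for which every $\bar P$ has such a certificate.

### 3.2 Learning with a Median Preference Model

Algorithm 1 follows the iterative template of [27], with a median in place of the maximum likelihood estimator (MLE). It ends with a validation stage that selects a good iterate.

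> **Algorithm 1: Median Equilibrium Learning from Human Feedback**
>
> **Input:** a batch size $m$, and a rule that assigns a pair $(\pi,q)$ to each preference function. Let $T=2^k\in[40\ell,80\ell)$.
>
> **Training.** For $t=1,\dots,T$:
> 1. Give each $P\in\mathcal P$ a weight $w_t(P)$ proportional to the square root of its likelihood on the data so far.
> 2. Let $\hat P_t(x,a,b)$ be the $w_t$-median of the values $P(x,a,b)$. If there is an interval of medians, take its midpoint.
> 3. Apply the rule to $\hat P_t$ to obtain $(\pi_t,q_t)$, and collect $m$ labels with $q_t$.
>
> **Validation.** Set $S=[T]$ and repeat $k$ times:
> 1. Collect $\lceil50k^2m\ell\rceil$ fresh labels with the design $|S|^{-1}\sum_{t\in S}q_t$. Let $\tilde P\in\mathcal P$ be their MLE.
> 2. Keep the half of $S$ on which $H_{q_t}(\hat P_t,\tilde P)$ is smallest.
>
> **Output:** $\pi_t$ for the remaining index $t$.

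The midpoint convention makes $\hat P_t$ a preference function.

**Theorem 1** (Proof in Appendix A).

(a) *If the rule returns $(\epsilon,m)$-certificates, then the output of Algorithm 1 has gap at most $\epsilon$ with probability at least $1-\delta$. The algorithm uses $O(m\ell\log^3\ell)$ labels in $O(\ell)$ batches.*

(b) *Under Assumption 2, for every $\delta<|\mathcal P|^{-4B}$,*

$$
\frac{\mathsf C(\epsilon)}{36B}\log\frac1\delta\ \le\ N(\epsilon,\delta)\ \le\ O\!\left(\mathsf C(\epsilon)\log\frac1\delta\,\Big(\log\log\frac1\delta\Big)^3\right).
$$

Both sides of (b) concern the same class and the same accuracy. In particular, any guarantee of $X\log(|\mathcal P|/\delta)$ labels that holds for all $\delta$ must have $X\ge\mathsf C(\epsilon)/(36B)$.

**Key Ideas.** If the median has squared error at least $1/m$ under a design, then $m$ labels from that design remove a constant fraction of the total weight in expectation. This can happen only $O(\ell)$ times. For the lower bound, we run an arbitrary learner on labels drawn from $\bar P$. At high confidence, one of its transcripts is a certificate.

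## 4 From Reward-Based Learning to General Preferences

### 4.1 Setup

Fix a known opponent $\nu$. Maximizing $g_P(\cdot,\nu)$ is an ordinary KL-regularized contextual bandit, with Bernoulli rewards of mean $r(x,a)=P(x,a,\nu)$. A *reward learner* for $\nu$ uses only designs $p_t\otimes\nu$. It may use the opponent's sampled response or ignore it.

Let $N_{\rm rew}(\epsilon,\delta)$ be the smallest budget such that, for each $\nu$, some reward learner returns an $\epsilon$-best response with probability at least $1-\delta$ under every $P\in\mathcal P$.

### 4.2 Learning with a Simulated Enhancer

Following [27], we call the candidate policy the *main agent* and its exploring partner the *enhancer*. Given an estimate $\bar P$, we construct them as follows.

1. The main agent is $\nu=\pi_{\bar P}$.
2. Run the reward learner for $\nu$ on **synthetic** labels drawn from $\bar P$. Let $p$ be its expected average query policy, and let $p'$ be its expected output policy.
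3. The enhancer is $\pi^2=\frac12p+\frac14p'+\frac14\nu$, and the design is $\pi^2\otimes\nu$.

The simulation uses no real labels. The reward learner needs no guarantee under $\bar P$.

**Theorem 2** (Proof in Appendix B.1). *Under Assumption 2, Algorithm 1 with this rule uses $O(\ell)$ batches and gives*

$$
N(2\epsilon,\delta)\ \le\ O\Big(\big[\,B\cdot N_{\rm rew}(\epsilon,\delta/|\mathcal P|)+n_\epsilon\,\ell\,\big]\log^3\ell\Big).
$$

Guarantees for reward learning usually have the form $X\log(|\mathcal P|/\delta)$. Replacing $\delta$ by $\delta/|\mathcal P|$ at most doubles such a bound. It therefore becomes a Nash guarantee with coefficient $O((BX+n_\epsilon)\log^3\ell)$, whatever structure the reward learner exploits. Fast rates in $\epsilon$ are preserved.

**Key Ideas.** Suppose that $\nu$ is exploitable under $P$. If the simulated learner finds a policy that exploits $\nu$ under $P$, then duels with that policy separate $P$ from $\bar P$. Otherwise, the simulation does something that has probability at most $e^{-\ell}$ under $P$. Its $n$ queries must then carry information of order $\ell$ about the difference between the two models. So $m\approx Bn/\ell$ labels per batch suffice, and the factor $\ell$ from Theorem 1 cancels.

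The next result shows that the dependence on $|\mathcal P|$ is needed.

**Theorem 3** (Proof in Appendix B.2). *Let $\eta=\infty$. For all integers $K,L\ge2$, there is a class of size $K^L$, with values in $[1/4,3/4]$, such that*

$$
N_{\rm rew}(\tfrac1{20},\tfrac1{16})=O(K\log K),\qquad N(\tfrac1{10},\tfrac1{16})\ge L(K-1)/4 .
$$

*A Nash learner with these parameters and budget $n$ needs at least $\log|\mathcal P|/\log(8Kn^2)-1$ batches.*

### 4.3 Learning with Self-Play

When users see both responses, both should be good. The *regret* of a reward learner is $\sum_t[\mathrm{Gap}_P(\nu)-g_P(p_t,\nu)]$.

**Theorem 4** (Proof in Appendix B.3). *Let Assumption 2 hold, and let $T\ge2$ and $D\ge1$. Suppose that, for every opponent and every horizon $n\le T$, some reward learner has regret at most $\sqrt{Dn\ell}$ with probability at least $1-e^{-\ell}$ under each $P\in\mathcal P$. Then there is an algorithm that draws both responses at step $t$ from one policy $\nu_t$ and, with probability at least $1-\delta$, satisfies*

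$$
\sum_{t=1}^T\mathrm{Gap}_{P^*}(\nu_t)=O\big(\sqrt{BDT\ell}\,\log T\big).
$$

## 5 Explicit Rates

It is enough to measure the difficulty of exploration at one prompt and against one response.

**Definition 3 (Single-Opponent Coefficient).**

$$
\theta_T=\max_{x,b}\ \sup_{p\in\Delta(\mathcal A)}\ \mathbb E_{a\sim p}\max_{P,P'\in\mathcal P}\frac{(P-P')^2(x,a,b)}{1/T+\mathbb E_{a'\sim p}(P-P')^2(x,a',b)} .
$$

We have $\theta_T\le|\mathcal A|$. Also, $\theta_T$ is at most the pointwise eluder coefficient

$$
\max_{z_1,\dots,z_T}\sum_{t=1}^T\max_{P,P'\in\mathcal P}\frac{(P-P')^2(z_t)}{1+\sum_{s<t}(P-P')^2(z_s)},\tag{2}
$$

where the $z_t$ range over all triples $(x,a,b)$. Both facts are checked in Appendix C.1. The difference can be large. With two responses, (2) is of order $\min\{T,|\mathcal P|\}$ if each model departs from a tie by a constant at its own prompt.

**Theorem 5** (Proof in Appendix C.1). *Run the training stage for any number $T$ of steps, with $m=1$ and $\pi_t=\pi_{\hat P_t}$. There is an enhancer for which, with probability at least $1-\delta$,*

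$$
\sum_{t=1}^T\mathrm{Gap}_{P^*}(\pi_t)=O\Big(\min\Big\{\eta(1+\theta_T)\ell,\ \sqrt{(1+\theta_T)T\ell}\Big\}\Big).
$$

By convexity, the average policy has gap at most $1/T$ times this bound.

**Example (Bilinear Preferences [18]).** Let $\phi(x,a)\in\mathbb R^d$ be known, with $\|\phi\|\le1$, and let $\sigma$ be the sigmoid. The class consists of the functions $\sigma(\phi(x,a)^\top\Theta\phi(x,b))$, where $\Theta$ is skew-symmetric, has rank at most $2r\le d$, and has nuclear norm at most $1$. This class is infinite, and we handle it with a finite net.

**Theorem 6** (Proof in Appendix C.2). *For every feature map, main-agent regret $\tilde O(\min\{\eta d^2r,\,d\sqrt{rT}\})$ is achievable with probability $1-\delta$, where $\tilde O$ hides $\log(T/\delta)$. Conversely, if $\epsilon\le1/(100r)$ and $\eta\ge d/\epsilon$, then there is an instance with $N(\epsilon,1/16)=\Omega(d^2r/\epsilon^2)$.*

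Thus the minimax label complexity in this range is $\tilde\Theta(d^2r/\epsilon^2)$. By averaging, the unregularized minimax regret is $\tilde\Theta(d\sqrt{rT})$ for $T\gtrsim d^2r^3$. We do not claim that the branch $\eta d^2r$ is tight.

## 6 Multi-Turn and Multi-Player Problems

Consider $K$ players with finite strategy sets, no regularization, and a finite class $\mathcal M$ that contains the true model. Playing a pure profile $z$ gives an observation $o\sim M(z)$ from a finite set. Each payoff is a known function of $(z,o)$ with values in $[0,1]$. Assume that $M(z)(o)\le e^BM'(z)(o)$ for all $M,M',z,o$, and set $\ell=\log(|\mathcal M|/\delta)$.

**Theorem 7** (Proof in Appendix D). *Suppose that, against any fixed mixed strategies of the others, player $i$ can learn an $\epsilon$-best response in $n_i$ episodes with failure probability at most $\delta/|\mathcal M|$ under every model. Then a $2\epsilon$-Nash equilibrium can be learned with probability $1-\delta$, using $O(\ell)$ batches and*

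$$
O\Big(\Big[B\sum_i n_i+K\ell/\epsilon^2\Big]\log^3\ell\Big)\quad\text{episodes}.
$$

In multi-turn RLHF, a pure strategy is a deterministic history-dependent policy, and an observation consists of two trajectories and a label. Fixing the opponent leaves a single-agent RL problem with a terminal reward. Theorem 7 reduces equilibrium learning to that problem, even when the dynamics are unknown.

## 7 Related Work

**Theory of Reward-Based RLHF.** Xiong et al. [26] analyzed the KL-regularized contextual bandit, and Zhao et al. [29] obtained logarithmic regret for it. The IPO objective [1] is the fixed-opponent problem of Section 4.1.

**Theory of RLHF under General Preferences.** Dudík et al. [6] introduced contextual von Neumann winners. Saha and Krishnamurthy [22] obtained regret $\sqrt{|\mathcal A|T\log|\mathcal P|}$ for both responses, and Theorem 4 gives guarantees of this kind for structured classes. Our protocol and the main agent/enhancer structure come from Ye et al. [27]; see also the exploiter of [14]. Logarithmic regret is known with a factor $e^{O(\eta)}$ [25], for linear games [21], under feature coverage [18], and under an eluder condition [20].

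The reductions in [23, 24] call learners that must cope with changing opponents. Best-response and payoff oracles alone can require a number of calls polynomial in the number of strategies [11]. We avoid both requirements by using the model class.

**Complexity of Interactive Learning.** Several of our tools come from this literature.

- Definition 2 is a noisy analogue of the extended teaching dimension [12], whose classical upper bound uses majority votes. It is also related to Chernoff's designs [3], to fixed-budget identification rates [17], and to the constrained decision-estimation coefficient (DEC) [8].
- Running a learner on a reference model is standard in DEC lower bounds, as is stopping it when its regret becomes large [8, 9]. We use these devices to construct the enhancer.
- We also use tempered likelihoods [28], sequential halving [16], metric medians [13], and disagreement coefficients [10].

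The closest general theory is that of Foster, Foster, Golowich and Rakhlin [7]. They compare multi-agent and single-agent DECs under convexity assumptions, and their upper and lower bounds on expected risk have a polynomial gap. General DEC bounds also leave a gap for estimation complexity [2, 8]. Our comparison is between sample complexities, needs no convexity, and involves one known opponent at a time. Theorem 1 avoids these gaps because it concerns noisy labels at high confidence.

## 8 Conclusion

With noisy online feedback, learning a Nash policy costs essentially no more labels than learning a best response at confidence $1-\delta/|\mathcal P|$. The enhancer can be obtained by simulating an existing reward learner. Our results are statistical: we do not give an efficient way to compute the median over a large class, and the class-by-class lower bound requires high confidence. Whether an efficient method can match these bounds remains open.

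## Appendix A. Proofs for the Certificate Coefficient

We write $\mathbb P_P$ and $\mathbb E_P$ when labels are drawn from $P$. A learner's random seed is drawn at the start, so each design is determined by the seed and the earlier observations. Lemmas 2 and 3 are in Appendix E.

**Lemma 1 (Error of the Median).** *For any rule, any integer $m\ge1$ and any number $T$ of training rounds, with probability at least $1-\delta$,*

$$
\sum_{t=1}^T\min\{1,\,mH^2_{q_t}(\hat P_t,P^*)\}\le8\log(|\mathcal P|/\delta).
$$

*Proof.* Fix $t$. Let $e_t$ be the $t$-th summand, and let $u_P=mH^2_{q_t}(P,P^*)$. We claim that

$$
\sum_Pw_t(P)\min\{1,u_P\}\ge e_t/4.\tag{3}
$$

Let $G=\{P:u_P\le1\}$. If $w_t(G)<3/4$, then (3) is immediate, so assume $w_t(G)\ge3/4$.

At any triple $z$, the function $h^2(\cdot,P^*(z))$ increases as its argument moves away from $P^*(z)$ in either direction. By the definition of a median, the models satisfying

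$$
h^2(P(z),P^*(z))\ge h^2(\hat P_t(z),P^*(z))
$$

have weight at least $1/2$. Those among them that lie in $G$ have weight at least $1/4$. Averaging over $z$ gives $\sum_{P\in G}w_t(P)u_P\ge mH^2_{q_t}(\hat P_t,P^*)/4$, which proves (3).

Let $L_t$ be the likelihood after $t$ rounds, and let $W_t=\sum_P\sqrt{L_t(P)/L_t(P^*)}$. Then $W_0=|\mathcal P|$ and $W_t\ge1$. Since $e^{-u}\le1-\frac12\min\{1,u\}$,

$$
\mathbb E[W_t\mid\text{past}]=W_{t-1}\sum_Pw_t(P)(1-u_P/m)^m\le W_{t-1}e^{-e_t/8}.
$$

The quantity $e_t$ is determined by the past, so $\mathbb E[W_Te^{\sum_te_t/8}]\le|\mathcal P|$. Markov's inequality completes the proof. ∎

*Proof of Theorem 1(a).* Define the pseudometrics $\rho_t=\min\{1,\sqrt m\,H_{q_t}\}$, and let $\alpha_t=\rho_t(\hat P_t,P^*)$. Write $\|\cdot\|_S$ for the root mean square over $t\in S$. Since $\ell\ge\log32$, Lemma 1 at level $\delta/2$ gives $\sum_t\alpha_t^2\le10\ell$. Hence $\|\alpha\|_{[T]}\le1/2$.

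Consider $n$ fresh labels from a design $q$. Markov's inequality for the square root of the likelihood ratio shows that $P$ has likelihood at least that of $P^*$ with probability at most $e^{-nH_q^2(P,P^*)}$. Take a union bound over models and validation rounds, and note that $2k\le e^\ell$. With probability at least $1-\delta/2$, every validation MLE satisfies $H_q^2(\tilde P,P^*)\le2\ell/n$. By linearity in $q$ and the choice of $n$,

$$
\|\rho_\cdot(\tilde P,P^*)\|_S\le\xi:=1/(5k).
$$

Let $\beta_t=\rho_t(\hat P_t,\tilde P)$, so that $|\alpha_t-\beta_t|\le\rho_t(\tilde P,P^*)$. The retained half $S'$ has the smallest values of $\beta_t$. Therefore

$$
\|\alpha\|_{S'}\le\|\beta\|_{S'}+\sqrt2\,\xi\le\|\beta\|_S+\sqrt2\,\xi\le\|\alpha\|_S+(1+\sqrt2)\xi .
$$

After $k$ rounds, the remaining index has $\alpha_t\le1/2+(1+\sqrt2)/5<1$. Thus $H^2_{q_t}(\hat P_t,P^*)<1/m$, and the certificate gives $\mathrm{Gap}_{P^*}(\pi_t)\le\epsilon$. The algorithm uses $T+k$ batches and $Tm+k\lceil50k^2m\ell\rceil$ labels. ∎

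*Proof of Theorem 1(b).* If $\mathsf C(\epsilon)<1$, then $H_q^2\le1$ implies that one policy has gap at most $\epsilon$ under every model. In that case $N=\mathsf C=0$. Otherwise, part (a) with $m=\lfloor\mathsf C(\epsilon)\rfloor+1$ gives the upper bound.

For the lower bound, take a successful learner with budget $n$ and output $\hat\pi$. Fix any $\bar P$, and set $v=\log(1/\delta)$. For $P\in\mathcal P$, define

$$
E_P=\Big\{\mathrm{Gap}_P(\hat\pi)>\epsilon,\ \ \sum_{t\le n}H^2_{q_t}(\bar P,P)<\frac v{36B}\Big\}.
$$

Lemma 2(b) gives $\mathbb P_{\bar P}(E_P)\le e^{-v/(4B)}<1/|\mathcal P|$. Some transcript therefore lies outside all the $E_P$.

If $n=0$, its output is good for every model, and $\mathsf C=0$. If $n\ge1$, its output and its average design $n^{-1}\sum_tq_t$ form an $(\epsilon,36Bn/v)$-certificate at $\bar P$. Since $\bar P$ was arbitrary, $\mathsf C(\epsilon)\le36Bn/v$. ∎

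## Appendix B. Proofs for the Reductions

### B.1 Proof of Theorem 2

Let $n=N_{\rm rew}(\epsilon,e^{-\ell})$. Fix $\bar P$, and let $\hat\pi$ be the output of the reward learner for $\nu=\pi_{\bar P}$. The rule uses

$$
p=\mathbb E_{\bar P}\Big[\frac1n\sum_{t\le n}p_t\Big],\qquad p'=\mathbb E_{\bar P}\,\hat\pi .
$$

If $n=0$, then $p$ is arbitrary and Case 1 below cannot occur.

Fix $P\in\mathcal P$ with $\mathrm{Gap}_P(\nu)>2\epsilon$. Let $E$ be the event that $\hat\pi$ is not an $\epsilon$-best response under $P$. Then $\mathbb P_P(E)\le e^{-\ell}$.

*Case 1: $\mathbb P_{\bar P}(E)\ge1/2$.* Lemma 2(a) and linearity give $nH^2_{p\otimes\nu}(\bar P,P)\ge\ell/(72B)$.

*Case 2: $\mathbb P_{\bar P}(E)<1/2$.* Outside $E$, we have $g_P(\hat\pi,\nu)>\epsilon$. In Lemma 3 this forces $F^2>\max\{\epsilon^2/4,\epsilon/\eta\}\ge1/(4n_\epsilon)$, and therefore

$$
H^2_{\frac{\hat\pi+\nu}2\otimes\nu}(\bar P,P)\ge\frac1{8n_\epsilon}.
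$$

Taking expectations under $\bar P$ gives $H^2_{\frac{p'+\nu}2\otimes\nu}(\bar P,P)\ge1/(16n_\epsilon)$.

The design $\pi^2\otimes\nu$ gives weight $1/2$ to each of these two designs. Hence $(\nu,\pi^2\otimes\nu)$ is a $(2\epsilon,m)$-certificate for

$$
m=\lceil144Bn/\ell+32n_\epsilon\rceil .
$$

Theorem 1(a) completes the proof. ∎

### B.2 Proof of Theorem 3

There is one prompt. The responses are the strings over $[K]$ of length at most $L$. For a hidden string $s\in[K]^L$, let $\lambda(a)$ be the length of $a$ if $a$ is a prefix of $s$, and let $\lambda(a)=-1$ otherwise. Define

$$
P_s(a,b)=\tfrac12+\tfrac14\,\mathrm{sign}\big(\lambda(a)-\lambda(b)\big).
$$

**Best responses.** Draw 100 strings from $\nu$, and add the empty string. Let $a$ have the largest $\lambda$ among them. Then $a$ is a prefix of $s$. With probability at least $1-0.95^{100}>0.99$, we have $\nu(\lambda>\lambda(a))\le1/20$.

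If $a=s$, then $a$ is optimal. Otherwise, its correct one-symbol extension has reward at least $3/4-1/40$. So the 101 strings and their one-symbol extensions include a $1/40$-best response. Estimating all their rewards to within $1/80$, with probability $0.99$, takes $O(K\log K)$ labels.

**Labels.** Since $\mathrm{Gap}_{P_s}(\pi)\ge(1-\pi(s))/4$, a policy of gap at most $1/10$ identifies $s$. Draw $s$ uniformly.

We simulate the oracle while maintaining a known prefix $w$ of $s$. The value $\lambda(a)$ is already known unless $a$ strictly extends $w$. In that case, we test the further symbols of $a$ in order and extend $w$, until a test fails or $a$ ends. A label thus costs at most two failed tests. At the end we test the learner's guess for $s$, which costs no failed test if it is correct.

When a position is first reached, its symbol is uniform given the past. The number of failed tests needed to find all of $s$ therefore stochastically dominates a sum of $L$ independent uniform variables on $\{0,\dots,K-1\}$. By symmetry, this sum is at least $L(K-1)/2$ with probability at least $1/2$. Success with probability $15/16$ then requires $2n\ge L(K-1)/2$.

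**Batches.** Suppose there are $R\le n$ batches, and count the final guess as one more. At the start of a batch, the symbols after position $|w|+1$ are uniform, and they are independent of the strings drawn in that batch. So $|w|$ grows by more than $j$ with probability at most $2nK^{-j}$.

Take $j=\lceil\log_K(8n^2)\rceil$. With probability at least $1/2$, no batch has such growth. Success then requires $(R+1)j\ge L$, which gives the claim. ∎

### B.3 Proof of Theorem 4

Set $D'=1224BD$. Choose $\alpha=2^{-J}$ with $\sqrt{D'\ell/T}\le\alpha<2\sqrt{D'\ell/T}$. If $\alpha>1/2$, then playing $\pi_0$, whose gap is at most $1/2$, proves the theorem. So assume $J\ge1$.

Fix a preference function $\bar P$ and any opponent $\nu$. Let $\beta$ be a best response to $\nu$ under $\bar P$. Define

$$
\rho(p)=\mathrm{Gap}_{\bar P}(\nu)-g_{\bar P}(p,\nu),\qquad\Delta_P=\mathrm{Gap}_P(\nu)-\mathrm{Gap}_{\bar P}(\nu)\le1 .
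$$

The function $\rho$ is nonnegative and convex. The one-step regret of $p$ under $P$ is

$$
\mathrm{Gap}_P(\nu)-g_P(p,\nu)=\Delta_P+\rho(p)+\zeta,\qquad|\zeta|\le\min\{1,\sqrt2H_{p\otimes\nu}(\bar P,P)\}.\tag{4}
$$

**Step 1: one scale.** For each $u\in[\alpha,1/2]$, we construct a policy $p_u$ such that

$$
\rho(p_u)\le u,\qquad\text{and}\qquad\Delta_P\ge u\ \Longrightarrow\ H^2_{p_u\otimes\nu}(\bar P,P)\ge u^2/D'.\tag{5}
$$

Let $n=\lceil16D\ell/u^2\rceil\le17D\ell/u^2\le T$ and $R=\sqrt{Dn\ell}\ge1$. Then $nu\ge4R$. Simulate the horizon-$n$ reward learner under $\bar P$.

Let $\tau$ be the largest $t\in\{0,\dots,n\}$ with $\sum_{s\le t}\rho(p_s)\le nu$. This is a stopping time, because $p_{t+1}$ is known after step $t$. Set

$$
p_u=\frac1n\,\mathbb E_{\bar P}\Big[\sum_{t\le\tau}p_t+(n-\tau)\beta\Big].
$$

Convexity gives $\rho(p_u)\le u$.

Now suppose $\Delta_P\ge u$. Let $I=\sum_{t\le\tau}H^2_{p_t\otimes\nu}(\bar P,P)$ and $E=\{I<2D\ell\}$. Sum (4) over the first $\min\{\tau+1,n\}$ steps. If $\tau=n$, the terms $\Delta_P$ add up to at least $nu$. If $\tau<n$, the terms $\rho$ do. By Cauchy–Schwarz, on $E$ the regret measured under $P$ is at least

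$$
nu-\sqrt{2nI}-1>4R-2R-1\ge R.
$$

Later regret terms are nonnegative, so $\mathbb P_P(E)\le e^{-\ell}$.

If $\mathbb P_{\bar P}(E)\ge1/2$, then Lemma 2(a) gives $\mathbb E_{\bar P}I\ge\ell/(72B)$. Otherwise, $\mathbb E_{\bar P}I\ge D\ell$ by the definition of $E$. In both cases,

$$
H^2_{p_u\otimes\nu}(\bar P,P)\ge\frac{\ell}{72Bn}\ge\frac{u^2}{D'} .
$$

**Step 2: all scales.** For $u=2^{-1},\dots,2^{-J}$, give $p_u$ the weight $\alpha/(2u)$. These weights sum to at most one. Put the remaining weight on $\beta$, and call the mixture $p$. Then $\rho(p)\le J\alpha/2$.

If $\Delta_P\ge\alpha$, choose a scale with $u\le\Delta_P\le2u$. Then (5) gives $H^2_{p\otimes\nu}(\bar P,P)\ge\alpha\Delta_P/(4D')$. So every $P\in\mathcal P$ satisfies $\Delta_P\le\alpha+4D'H^2_{p\otimes\nu}(\bar P,P)/\alpha$. Combining this with (4) and $\sqrt2H\le\alpha+H^2/(2\alpha)$ gives

$$
\mathrm{Gap}_P(\nu)-g_P(p,\nu)\le(J+2)\alpha+\frac{5D'}\alpha H^2_{p\otimes\nu}(\bar P,P)\qquad\text{for all }P\in\mathcal P.\tag{6}
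$$

**Step 3: self-play.** For each $\nu$, the set of policies $p$ satisfying (6) is nonempty. It is convex, since the left side is convex in $p$ and the right side is affine. Both sides are continuous in $(p,\nu)$, so this correspondence has a closed graph.

Kakutani's theorem gives a $\nu$ for which $p=\nu$ satisfies (6). Since $g_P(\nu,\nu)=0$, the left side is then $\mathrm{Gap}_P(\nu)$.

Run the training stage for $T$ steps with $m=1$, and let $\nu_t$ be this fixed point for $\bar P=\hat P_t$. Lemma 1 bounds the total gap by

$$
T(J+2)\alpha+40D'\ell/\alpha=O(\sqrt{BDT\ell}\,\log T).\qquad∎
$$

## Appendix C. Proofs for the Explicit Rates

### C.1 Proof of Theorem 5

**The two bounds on $\theta_T$.** Each ratio in Definition 3 is at most $1/p(a)$, so $\theta_T\le|\mathcal A|$.

For the comparison with (2), take $z_t=(x,a_t,b)$ with independent $a_t\sim p$. In the $t$-th term, use the pair of models that attains the maximum in Definition 3 at $a_t$. Conditionally on $a_t$, Jensen's inequality bounds the expected term below by $1/T$ times that maximum. Summing over $t$ gives the comparison.

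**The enhancer.** Fix $\bar P$, let $\nu=\pi_{\bar P}$, and fix a prompt, which we suppress. Write $\|f\|_{p,b}^2=\mathbb E_{a\sim p}f(a,b)^2$, and define

$$
\Gamma(a,b;p)=\max_{P\in\mathcal P}\frac{(P-\bar P)^2(a,b)}{1/T+\|P-\bar P\|_{p,b}^2}.
$$

Let $P_0\in\mathcal P$ minimize $\|P-\bar P\|_{p,b}$. Then $\|P-P_0\|_{p,b}\le2\|P-\bar P\|_{p,b}$ for all $P\in\mathcal P$. Hence

$$
\Gamma(a,b;p)\le8\max_P\frac{(P-P_0)^2(a,b)}{1/T+\|P-P_0\|_{p,b}^2}+\frac{2(P_0-\bar P)^2(a,b)}{1/T+\|P_0-\bar P\|_{p,b}^2}.
$$

It follows that $\mathbb E_{a\sim p}\Gamma(a,b;p)\le\theta':=8\theta_T+2$ for all $b$ and $p$.

Apply Kakutani's theorem to the correspondence $p\mapsto\arg\max_{p'}\mathbb E_{a\sim p',b\sim\nu}\Gamma(a,b;p)$. At a fixed point,

$$
\max_a\mathbb E_{b\sim\nu}\Gamma(a,b;p)=\mathbb E_{a\sim p,b\sim\nu}\Gamma(a,b;p)\le\theta'.
$$

This $p$ is the enhancer at the given prompt.

**The regret.** By Cauchy–Schwarz over $b$, for all $a$ and all $P\in\mathcal P$,

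$$
\big((P-\bar P)(a,\nu)\big)^2\le\theta'\big(1/T+\mathbb E_{b\sim\nu}\|P-\bar P\|_{p,b}^2\big).
$$

Average over prompts and apply Lemma 3. This gives $\mathrm{Gap}_{P^*}(\pi_t)\le\min\{2F_t,\eta F_t^2\}$, where

$$
F_t^2=\theta'\big(1/T+2H^2_{q_t}(\hat P_t,P^*)\big).
$$

By Lemma 1, $\sum_tF_t^2\le\theta'(1+16\ell)$. This proves the first bound, and Cauchy–Schwarz over $t$ proves the second. ∎

### C.2 Proof of Theorem 6

**Upper bound.** All logits lie in $[-1,1]$, where the slope of $\sigma$ lies in $[0.19,0.25]$. For fixed $(x,b)$, the difference of two logits is linear in $\phi(x,a)$. So, for $a$ in the support of $p$, the ratio in Definition 3 is at most $2\phi^\top\Sigma_p^+\phi$, where $\Sigma_p=\mathbb E_p\phi\phi^\top$. Thus $\theta_T\le2d$ for every finite subclass.

Each $\Theta$ factors as $UV^\top$, with $U,V\in\mathbb R^{d\times2r}$ of Frobenius norm at most one. The volume bound gives a $\xi$-net of the class in the supremum norm, contained in the class, of log-size $O(dr\log(1/\xi))$.

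Apply Theorem 5 to this net, with $\xi=\delta/(2T)$ and failure probability $\delta/2$. The transcripts under $P^*$ and under its nearest net point can be coupled to agree with probability at least $1-T\xi$. Gaps under the two models differ by at most $\xi$. This proves the upper bound.

**Lower bound.** Let $k=d-r$ and $\gamma=25\epsilon/k$. Prompts are uniform on $[r]$, responses lie in $\{\pm1\}^k$, and $\pi_0$ is uniform. For $s\in\{\pm1\}^{k\times r}$ with columns $s_x$, put

$$
\phi(x,a)=\frac1{\sqrt2}\begin{pmatrix}a/\sqrt k\\ e_x\end{pmatrix},\qquad\Theta_s=2\gamma\sqrt k\begin{pmatrix}0&s\\-s^\top&0\end{pmatrix}.
$$

The matrix $\Theta_s$ has rank at most $2r$ and nuclear norm at most $4kr\gamma\le1$. The logit of $(x,a,b)$ is $\gamma\langle a-b,s_x\rangle$.

Let $e(\pi)$ be the expected fraction of coordinates on which $a\sim\pi(\cdot|x)$ differs from $s_x$. Compare $\pi$ with the policy $x\mapsto s_x$, and use $\sigma(z)-1/2\ge z/5$ on $[0,1]$. This gives

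$$
\mathrm{Gap}(\pi)\ge\tfrac25k\gamma\,e(\pi)-k\log2/\eta\ge10\epsilon\,e(\pi)-\epsilon .
$$

A successful learner therefore has $\mathbb E\,e(\hat\pi)\le1/5+1/16<0.27$.

Flipping one entry of $s$ changes the logits by at most $4\gamma$, and only at one prompt. The KL divergence between the two transcripts of length $n$ is thus at most $2n\gamma^2/r$. Apply Pinsker's inequality to each coordinate and average over $s$. This gives $\mathbb E\,e(\hat\pi)\ge\frac12(1-\gamma\sqrt{n/r})$. Hence $n\ge r/(5\gamma^2)=\Omega(d^2r/\epsilon^2)$. ∎

## Appendix D. Proof of Theorem 7

A design is now a distribution over pure profiles, and $h^2(\mu,\mu')=1-\sum_o\sqrt{\mu(o)\mu'(o)}$.

**The median.** At each $z$, let $\hat M(z)\in\{M(z):M\in\mathcal M\}$ be the center of a smallest closed Hellinger ball of weight greater than $1/2$.

Suppose that the ball of radius $u$ around $M^*(z)$ has weight greater than $1/2$. Then the two balls share a model, so $h(\hat M(z),M^*(z))\le2u$. Consequently, the models with

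$$
h^2(M(z),M^*(z))\ge h^2(\hat M(z),M^*(z))/4
$$

have weight at least $1/2$. The proof of Lemma 1 then holds with 32 in place of 8. Theorem 1(a) follows with $T$ four times larger. Likelihood ratios between $\hat M$ and members of $\mathcal M$ are at most $e^B$, so Lemma 2 also applies.

**The certificate.** Let $\nu$ be a mixed Nash equilibrium of the finite game $\hat M$. For each $i$, simulate player $i$'s learner against $\nu_{-i}$ under $\hat M$, and form a design $q_i$ as in Section 4.2.

Suppose that player $i$ can gain more than $2\epsilon$ under $M$. Case 1 of Appendix B.1 is unchanged. In Case 2, with probability at least $1/2$ the output $\hat\pi_i$ gains more than $\epsilon$ under $M$, while it gains nothing under $\hat M$.

For such an output, the two models' payoffs differ by more than $\epsilon/2$ at $\nu$ or at $(\hat\pi_i,\nu_{-i})$. The squared Hellinger distance under that profile is at least $\epsilon^2/8$. In either case,

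$$
H_{q_i}^2(\hat M,M)\ge1/m_i,\qquad m_i=O(Bn_i/\ell+\epsilon^{-2}).
$$

Mixing the $q_i$ with weights proportional to $m_i$ gives a certificate with $m=\lceil\sum_im_i\rceil$. ∎

## Appendix E. Technical Lemmas

**Lemma 2 (Change of Measure).** *Let Assumption 2 hold, let $P\in\mathcal P$, and let $\bar P$ be any preference function. For a learner and a bounded stopping time $\tau$, set $I=\sum_{t\le\tau}H^2_{q_t}(\bar P,P)$. Let $E$ be an event determined at time $\tau$, with $\mathbb P_P(E)\le e^{-v}$ and $v\ge\log16$.*

(a) *If $\mathbb P_{\bar P}(E)\ge1/2$, then $\mathbb E_{\bar P}I\ge v/(72B)$.*

(b) *$\mathbb P_{\bar P}\big(E\cap\{I<v/(36B)\}\big)\le e^{-v/(4B)}$.*

*Proof.* Put $s=1/B$. For $0\le r\le e^B$, we claim that

$$
r^{1+s}-1-(1+s)(r-1)\le9(\sqrt r-1)^2 .
$$

If $r\le4$, the inequality $r^s\le1+s(r-1)$ bounds the left side by $s(r-1)^2\le9(\sqrt r-1)^2$. If $r\ge4$, the left side is at most $(e-1)r\le7(\sqrt r-1)^2$.

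Apply the claim to the ratio $r$ of the probabilities of one label under $\bar P$ and under $P$. We have $\mathbb E_Pr=1$ and $\mathbb E_P(\sqrt r-1)^2=2h^2$. Therefore

$$
\mathbb E_P\,r^{1+s}\le1+18h^2 .\tag{7}
$$

(a) By Jensen's inequality and (7), the KL divergence of one label is at most $s^{-1}\log\mathbb E_Pr^{1+s}\le18Bh^2$. The chain rule bounds the divergence of the stopped transcripts by $18B\,\mathbb E_{\bar P}I$. Data processing on $E$ bounds it below by $v/2-\log2\ge v/4$.

(b) Let $\Lambda$ be the likelihood ratio of the stopped transcript. By (7) and optional stopping, $\mathbb E_P[\Lambda^{1+s}e^{-18I}]\le1$. On $E'=E\cap\{I<v/(36B)\}$, we have $e^{18I}\le e^{sv/2}$. Hölder's inequality gives

$$
\mathbb P_{\bar P}(E')=\mathbb E_P[\Lambda\mathbf 1_{E'}]\le\big(e^{sv/2}\big)^{\frac1{1+s}}\big(e^{-v}\big)^{\frac s{1+s}}\le e^{-sv/4}.\qquad∎
$$

The proof uses only $r\le e^B$, so it holds for any finite observation space.

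**Lemma 3 (Exploitation Requires Model Error).** *Let $P$ and $\bar P$ be preference functions, let $\nu=\pi_{\bar P}$, and let $\pi$ be any policy. Put $f(x,a)=(P-\bar P)(x,a,\nu)$, $\mu=(\pi+\nu)/2$ and $F^2=\mathbb E_{x\sim d_0,a\sim\mu}f^2$. Then*

$$
g_P(\pi,\nu)\le\min\{2F,\eta F^2\},\qquad F^2\le2H^2_{\mu\otimes\nu}(\bar P,P).
$$

*For $\eta=\infty$, the term $\eta F^2$ is omitted.*

*Proof.* The bound on $F^2$ follows from Jensen's inequality over the opponent's response.

Let $\chi^2=\mathbb E_x\sum_a(\pi-\nu)^2/\mu$. Each summand is at most $2|\pi-\nu|$, and also at most $4(\sqrt\pi-\sqrt\nu)^2$. Hence $\chi\le2$ and $\chi^2\le4D_{\rm KL}(\pi\|\nu)$.

Since $P-\bar P$ is skew-symmetric, $\sum_a\nu f=0$ at every prompt. By (1) and Cauchy–Schwarz,

$$
g_P(\pi,\nu)=g_{\bar P}(\pi,\nu)+\mathbb E_x\sum_a(\pi-\nu)f\le-\frac{\chi^2}{4\eta}+\chi F\le\min\{2F,\eta F^2\}.
$$

For $\eta=\infty$, use $g_{\bar P}(\pi,\nu)\le0$ in place of (1). ∎
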